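# A Short Proof of the Error Estimate for Kernel Approximations of Koopman Eigenfunctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Principal eigenfunctions of the Koopman operator can be computed by kernel collocation of a first-order partial differential equation (PDE). Lee, Hamzi, Hou, Owhadi, Santin and Vaidya showed that, under a stability hypothesis, the error of this method is of order $\rho^{m-d(1/2-1/q)_+}$ in the fill distance $\rho$. They import this rate from the zeros lemma of scattered data approximation. In this paper, we prove their estimate, for the whole range of parameters, from textbook Sobolev inequalities. We compare the residual at a point with its value at a single nearby collocation point, and the rate then follows by rescaling. The argument needs no polynomials, no covering of the domain and no extension operator for it. Three examples explain the role of the hypotheses.

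## 1 Introduction

The Koopman operator describes a nonlinear dynamical system through the linear evolution of its observables. Its principal eigenfunctions give linearizing coordinates near an equilibrium and encode the invariant manifolds there [1]. The nonlinear part of such an eigenfunction solves a linear first-order PDE [2]. Lee et al. [3] approximate it by collocation in a reproducing kernel Hilbert space (RKHS). Their main result [3, Theorem 6] bounds the error in terms of the fill distance, assuming a stability bound for the PDE. Later work [4] restates this result and refers to [3] for the proof.

That proof follows the usual scheme for symmetric collocation [5]: the residual is smooth and vanishes at the collocation points, hence it is small, and stability transfers this smallness to the error. The difficulty is to show that the residual is small. For this, [3] quotes the zeros lemma of Narcowich, Ward and Wendland [6], which goes back to Duchon [7]; see also [8], [9]. The proofs in [6], [7], [9] have three parts:

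1. The function is approximated locally by polynomials.
2. Polynomials are shown to be stably determined by scattered values, through unisolvent configurations or norming sets.
3. The local bounds are summed over a covering with bounded overlap, after extending the function or decomposing the domain into star-shaped pieces.

The shortest version that we know [10, Section 2.1] quotes a polynomial approximation theorem, Wendland's local polynomial reproduction, Stein's extension theorem and Vitali's covering lemma.

In this paper, we keep the outer scheme and dispense with all three parts. On a fixed cone, a function $v\in W_2^m$ is Hölder continuous, with constant controlled by $\|v\|_\infty+|v|_m$. If each point is close to a zero of $v$, then $\|v\|_\infty\le\frac12(\|v\|_\infty+|v|_m)$, and hence $\|v\|_\infty\le|v|_m$. Shrinking the cone bounds the squared residual by a convolution, and Young's inequality finishes the proof.

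Two ideas have close precedents. Absorbing a small multiple of the norm is familiar from Pesenson's sampling inequalities on manifolds, where it is combined with a covering of finite multiplicity; see [11]. Attaching a cone to every point and integrating, in place of a covering, is used by Krieg, Novak and Sonnleitner [12], whose local bound rests on polynomial reproduction. Our contribution is the single-zero argument on the cone and the resulting short proof. The zeros inequality obtained along the way is not new.

Section 2 recalls the PDE for the eigenfunctions, and Section 3 describes the function spaces and the method. Section 4 contains the theorem and its whole proof. Section 5 gives examples, on which the proof does not depend.

## 2 Preliminaries on Koopman Eigenfunctions

Consider a system $\dot x=f(x)$ with flow $s_\tau$ on an open set $\Omega\subset\mathbb R^d$, with an equilibrium placed at $0\in\Omega$. A $C^1$ function $\phi$ is a Koopman eigenfunction with eigenvalue $\lambda\in\mathbb R$ if $\phi\circ s_\tau=e^{\lambda\tau}\phi$ along trajectories in $\Omega$. Equivalently, $D\phi=0$, where
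$$Dh:=f\cdot\nabla h-\lambda h .$$

Let $E$ be the Jacobian of $f$ at $0$, and put $G(x)=f(x)-Ex$. For $w\in\mathbb R^d$, consider the problem
$$Dh=-w^\top G\ \text{ in }\Omega,\qquad h(0)=0,\qquad \nabla h(0)=0. \tag{1}$$
If $w\ne0$, $w^\top E=\lambda w^\top$ and $h_\lambda$ solves (1), then $\phi(x)=w^\top x+h_\lambda(x)$ is a principal eigenfunction [2], [3]. The error estimate concerns (1) for arbitrary $\lambda$ and $w$.

## 3 RKHS-based Framework

### 3.1 Sobolev spaces

Throughout, $m>d/2$ is an integer, and $\Omega$ is bounded and satisfies the following condition, as every bounded Lipschitz domain does.

**Definition 1 (Cone condition).** There is a cone
$$\Gamma=\{y\in\mathbb R^d:\ |y|<r,\ y_1>|y|\cos\theta\},\qquad 0<r\le1,\quad 0<\theta<\pi/2,$$
such that for each $x\in\Omega$ some orthogonal matrix $R_x$ satisfies $x+R_x\Gamma\subset\Omega$.

The set $\Gamma$ is open and convex, lies in the unit ball, and has $0$ in its closure. Moreover, $t\Gamma\subset\Gamma$ for $0<t\le1$. We use the seminorm
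$$|v|_{m,U}^2=\int_U|\nabla^mv|^2,\qquad |\nabla^m v|^2=\sum_{i_1,\dots,i_m=1}^d|\partial_{i_1}\cdots\partial_{i_m}v|^2,$$
which is invariant under orthogonal changes of variables.

The only results that we quote are the Sobolev embeddings and a standard equivalence of norms. They do not involve zeros or point sets.

**Proposition 1** ([13, Theorems 4.12 and 5.2]). *Let $U\subset\mathbb R^d$ be bounded, open and convex.*

*(i) If $k\ge1$ is an integer, $2\le\sigma\le\infty$ and $\frac12-\frac1\sigma<\frac kd$, then $W_2^k(\Omega)\hookrightarrow L_\sigma(\Omega)$.*

*(ii) $W_2^m(U)\hookrightarrow C^{0,1/2}(\overline U)$.*

*(iii) The norm of $W_2^m(U)$ is equivalent to $\|v\|_{L_2(U)}+|v|_{m,U}$.*

We identify functions in $W_2^m$ with their continuous representatives. By (ii) and (iii), every $v\in W_2^m(\Gamma)$ is bounded and satisfies
$$|v(y)-v(z)|\le A\,|y-z|^{1/2}\big(\|v\|_{L_\infty(\Gamma)}+|v|_{m,\Gamma}\big),\qquad y,z\in\Gamma, \tag{2}$$
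where $A$ depends only on $m$ and $\Gamma$.

### 3.2 Solving the PDE by collocation

Let $\mathcal H$ be an RKHS on $\Omega$, with norm $\|\cdot\|_K$, such that
$$\|h\|_{W_2^{m+1}(\Omega)}\le C_e\|h\|_K\qquad\text{for all }h\in\mathcal H. \tag{3}$$
Let $h_\lambda\in\mathcal H$ solve (1), and let $Z\subset\Omega$ be finite. The unregularized approximation $h_\lambda^*$ of [3] is the solution of
$$\min_{h\in\mathcal H}\|h\|_K\quad\text{s.t.}\quad h(0)=0,\quad\nabla h(0)=0,\quad Dh=-w^\top G\ \text{ on }Z. \tag{4}$$

The constraint functionals are continuous by (3) and Proposition 1. The feasible set is therefore $h_\lambda+\mathcal N$, where the closed subspace $\mathcal N$ is their common kernel. It follows that the error $g:=h_\lambda-h_\lambda^*$ is the orthogonal projection of $h_\lambda$ onto $\mathcal N$, so
$$g(0)=0,\qquad\nabla g(0)=0,\qquad Dg|_Z=0,\qquad\|g\|_K\le\|h_\lambda\|_K. \tag{5}$$

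## 4 Error Estimates

Write $\rho=\sup_{x\in\Omega}\min_{z\in Z}|x-z|$ for the fill distance, and $(a)_+=\max(a,0)$. The stability hypothesis of [3, Theorem 6] is the inequality
$$\|h\|_{L_p(\Omega)}\le C_D\|Dh\|_{L_q(\Omega)}+C_0|h(0)|+C_0'|\nabla h(0)|. \tag{6}$$

**Theorem 1.** *There are $\rho_0,C>0$, depending only on $d$, $m$ and $\Omega$, with the following property. Let $f\in C^m(\Omega,\mathbb R^d)\cap W_2^m(\Omega,\mathbb R^d)$ and $p,q\in[1,\infty]$. Let $\mathcal H$ satisfy (3), let $h_\lambda\in\mathcal H$ solve (1), and let $h_\lambda^*$ solve (4). If $\rho<\rho_0$, then*
$$\|D(h_\lambda-h_\lambda^*)\|_{L_q(\Omega)}\le C\,C_e\big(\|f\|_{W_2^m}+|\lambda|\big)\,\rho^{\,m-d\left(\frac12-\frac1q\right)_+}\|h_\lambda\|_K. \tag{7}$$
*If in addition (6) holds on $\mathcal H$, or just for $h=h_\lambda-h_\lambda^*$, then*
$$\|h_\lambda-h_\lambda^*\|_{L_p(\Omega)}\le C\,C_eC_D\big(\|f\|_{W_2^m}+|\lambda|\big)\,\rho^{\,m-d\left(\frac12-\frac1q\right)_+}\|h_\lambda\|_K. \tag{8}$$

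*Proof.* Let $u=Dg$ be the residual. The letter $C$ denotes constants depending only on $d$, $m$ and $\Omega$.

**Step 1: Smoothness of the residual.** For $0\le j\le m$ we have $W_2^{m-j}(\Omega)\hookrightarrow L_{2m/j}(\Omega)$, with $2m/0=\infty$. This is trivial for $j=m$. For $j<m$ it is Proposition 1(i), because $\frac12-\frac j{2m}=\frac{m-j}{2m}<\frac{m-j}d$. If $|\alpha|=j$ and $|\beta|\le m-j$, Hölder's inequality therefore gives
$$\|\partial^\alpha f_i\,\partial^\beta\partial_ig\|_{L_2}\le\|\partial^\alpha f_i\|_{L_{2m/j}}\|\partial^\beta\partial_ig\|_{L_{2m/(m-j)}}\le C\|f\|_{W_2^m}\|g\|_{W_2^{m+1}}.$$
The Leibniz rule applies since $f\in C^m$. Together with (3) and (5), it yields
$$\|u\|_{W_2^m(\Omega)}\le C\,C_e\big(\|f\|_{W_2^m}+|\lambda|\big)\|h_\lambda\|_K. \tag{9}$$

**Step 2: Comparison with one zero.** Fix a closed ball $B\subset\Gamma$ of radius $b>0$, and fix $\varepsilon\in(0,1)$ with $A\sqrt{2\varepsilon}\le\frac12$. Set $\rho_0=\varepsilon b$ and $t=\rho/\rho_0\in(0,1)$. Given $x\in\Omega$, define $v\in W_2^m(\Gamma)$ by
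$$v(y)=u(x+tR_xy).$$

Let $y\in\Gamma$. The closed ball $B'=(1-\varepsilon)y+\varepsilon B$ has radius $\rho_0$ and lies within distance $2\varepsilon$ of $y$. It is contained in $\Gamma$ by convexity. Its image $x+tR_xB'$ is a closed ball of radius $\rho$ centered in $\Omega$, so it contains a point of $Z$. Since $u|_Z=0$, there is $z\in B'$ with $v(z)=0$, and (2) gives
$$|v(y)|=|v(y)-v(z)|\le\tfrac12\big(\|v\|_{L_\infty(\Gamma)}+|v|_{m,\Gamma}\big).$$
Taking the supremum over $y$, which is finite, we get $\|v\|_{L_\infty(\Gamma)}\le|v|_{m,\Gamma}$. Letting $y\to0$ in $\Gamma$ shows that $|u(x)|\le|v|_{m,\Gamma}$.

**Step 3: Rescaling.** Let $F=|\nabla^mu|^2$ on $\Omega$ and $F=0$ elsewhere. Let $B_t$ be the ball of radius $t$ about the origin. By Step 2 and a change of variables, every $x\in\Omega$ satisfies
$$|u(x)|^2\le t^{2m-d}\int_{x+tR_x\Gamma}F\ \le\ t^{2m-d}\,(\mathbf 1_{B_t}*F)(x).$$
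For $2\le q\le\infty$, Young's inequality $\|\mathbf 1_{B_t}*F\|_{L_{q/2}}\le|B_t|^{2/q}\|F\|_{L_1}$ now gives
$$\|u\|_{L_q(\Omega)}\le|B_1|^{1/q}\,t^{\,m-\frac d2+\frac dq}\,|u|_{m,\Omega}.$$
For $1\le q<2$, we use $\|u\|_{L_q}\le|\Omega|^{1/q-1/2}\|u\|_{L_2}$. Since $t=\rho/\rho_0$, in both cases
$$\|u\|_{L_q(\Omega)}\le C\rho^{\,m-d\left(\frac12-\frac1q\right)_+}\|u\|_{W_2^m(\Omega)}.$$
With (9), this proves (7). Finally, the last two terms of (6) vanish for $h=g$, so (7) implies (8). ∎

**Remark 1.** Estimate (8) is [3, Theorem 6], with its implicit conventions written out.

- The conditions $f\in W_2^m$ and $h_\lambda\in\mathcal H$ only say that the norms on the right are finite. A finite fill distance forces $\Omega$ to be bounded.
- The statement in [3] names no regularity of $\Omega$, but its proof uses [6], which requires a Lipschitz boundary and a cone condition. We need only the cone condition. Section 5.3 shows that the theorem is false for general open sets.
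- The proof in [3] absorbs $C_e$ and $C_D$ into its final constant. Neither can be omitted: multiplying $(f,\lambda)$ or $\|\cdot\|_K$ by a small positive number changes neither $h_\lambda$ nor $h_\lambda^*$.

**Remark 2.** The Hölder exponent in (2) affects only the constants, and any modulus of continuity would do. The rate comes from the scaling of $|\cdot|_m$, which is why one zero suffices for every order $m$. Step 1 is the classical proof that $W_2^m$ is an algebra [13, Theorem 4.39]. We include it because the corresponding computation in [3] leaves out the mixed Leibniz terms.

## 5 Examples

### 5.1 A Stable Problem

Suppose that $\Omega$ is forward invariant. Every $h\in W_2^{m+1}(\Omega)$ is bounded and $C^1$. Integrating along a trajectory, as in [2], gives
$$h(x)=e^{-\lambda T}h(s_T(x))-\int_0^Te^{-\lambda\tau}(Dh)(s_\tau(x))\,d\tau. \tag{10}$$
If $\lambda>0$, letting $T\to\infty$ proves (6) with $p=q=\infty$ and $C_D=1/\lambda$. Theorem 1 then gives uniform convergence at the rate $\rho^{m-d/2}$.

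### 5.2 A Principal Eigenvalue

Theorem 5 of [3] asserts that (6) follows from hyperbolicity of the equilibrium. Read as an inequality on $W_2^{m+1}(\Omega)$, this is not correct, so (6) has to remain a hypothesis.

Indeed, let $\phi=w^\top x+h_\lambda\in W_2^{m+1}(\Omega)$ be a principal eigenfunction, for instance $\phi(x)=x$ for $\dot x=-x$ and $\lambda=-1$. Take $\chi\in C_c^\infty(\mathbb R^d)$ equal to $1$ near $0$, and put $\phi_\delta(x)=(1-\chi(x/\delta))\phi(x)$. This function vanishes near $0$. Since $D\phi=0$ and both $\phi$ and $f$ are $O(|x|)$,
$$D\phi_\delta(x)=-\delta^{-1}\phi(x)\,f(x)\cdot(\nabla\chi)(x/\delta)=O(\delta)$$
uniformly as $\delta\to0$. However, $\|\phi_\delta\|_{L_p}$ stays bounded away from zero. Thus, whenever such an eigenfunction exists, (6) fails on $W_2^{m+1}(\Omega)$ for all $p$ and $q$.

The residual bound (7) does not use (6), and it can still give convergence in this case. Suppose that $\Omega$ is forward invariant, that $|s_\tau(x)|\le Me^{-a\tau}$ for $x\in\Omega$ and $\tau\ge0$, and that $-\frac32a<\lambda<0$. Let $C'$ denote constants independent of $Z$ and $T$.

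By (3), (5) and Proposition 1, $g$ is bounded on $\Omega$ and $\nabla g$ is $\frac12$-Hölder on a ball about $0$, both uniformly in $Z$. Since $g(0)=0$ and $\nabla g(0)=0$, we have $|g(y)|\le C'|y|^{3/2}$ on $\Omega$. For $\rho<\rho_0$, (7) and (10) give
$$\|g\|_{L_\infty(\Omega)}\le C'e^{|\lambda|T}\big(e^{-3aT/2}+\rho^{m-d/2}\big).$$
Choosing $T>0$ to make the two terms equal, we obtain
$$\|h_\lambda-h_\lambda^*\|_{L_\infty(\Omega)}\le C'\rho^{\left(m-\frac d2\right)\left(1-\frac{2|\lambda|}{3a}\right)}.$$

### 5.3 An Open Set without the Cone Condition

Let $d=1$, $m\ge1$, $\lambda=w=1$ and $\mathcal H=W_2^{m+1}(\Omega)$, where
$$\Omega=(-1,1)\cup\bigcup_{j\ge0}\big(2+2^{-j-1},\,2+2^{-j}\big).$$
Set $f(x)=-x$ on $(-1,1)$ and $f=0$ on the other intervals. Integration by parts gives $-\int_\Omega h\,Dh\ge\frac12\int_\Omega h^2$, so (6) holds with $p=q=2$ and $C_D=2$. The solution of (1) is $h_\lambda=0$ on $(-1,1)$ and $h_\lambda(x)=x$ elsewhere.

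Choose $Z$ disjoint from $(2,2+2^{-n})$ with $\rho\le2^{1-n}$. By minimality of its norm, $h_\lambda^*$ vanishes on the intervals with $j\ge n$. Hence $\|h_\lambda-h_\lambda^*\|_{L_2}\ge2^{1-n/2}\ge\rho^{1/2}$, which is incompatible with the rate $\rho^m$ as $n\to\infty$.

## 6 Conclusion

We have proved the error estimate of Lee et al. from the Sobolev inequalities by comparing the residual with a single zero and rescaling. The proof covers every integer $m>d/2$ and all $p,q\in[1,\infty]$, and it requires only a cone condition on the domain. The bound on the residual needs no stability assumption, so it remains available for principal eigenvalues, where the general stability bound fails.
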